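# A Short Convergence Proof for Diversity-based Federated Learning with Bounded Age of Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—In diversity-based federated learning (FL), clients are scheduled using stored, possibly outdated, model updates. Ma, Wong, and Schober bounded the resulting optimality gap in terms of the diversity cost and the largest age of information (AoI). In this paper, we prove their bound from one lemma and a one-line induction. The lemma shows, by the triangle inequality, that the average model of the scheduled clients follows gradient descent with a small error. No earlier convergence result for FL is used. The proof yields a stronger estimate, which is polynomial rather than exponential in the AoI. It also gives explicit values for a constant that the original statement leaves unspecified, including for schedules that adapt to the gradient noise.**

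***Index Terms*—Age of information (AoI), client scheduling, convergence analysis, diversity, federated learning, inexact gradient descent.**

## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model by averaging the updates of the clients that it schedules. The DivFL algorithm [2] selects clients whose updates approximate the average update of the whole population. Since the PS knows only the last update that each client has sent, this selection relies on outdated information.

In [1], Ma, Wong, and Schober quantified this effect through the age of information (AoI). Their convergence theorem [1, Theorem 3] motivates their scheduler and is the subject of this paper. Its proof uses three lemmas on stale gradients, a one-step inequality for federated averaging from [3], and two estimates from [2]. These are combined in a recursion for the squared distance to the optimum, which compares the actual model with a full-participation model. We are not aware of another proof.

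Several related works treat client selection as a source of gradient bias. In [4] and [5], nonconvex convergence bounds are derived from a bound on this bias. In [6], a fixed client subset with one local step per round is analyzed through the theory of biased gradients. These results do not derive the bias bound from the age of the stored updates.

Our tools are standard. Auxiliary iterates are used in [3], [7], [8], and the average over the scheduled clients is used in [9]. Bounding the unsquared distance for gradient descent with errors is classical, see, *e.g.*, [10, Proposition 3]. The drift estimate and the induction for decaying learning rates are of the kind found in [3], [8]. Our observation is that the bound in [1] already contains a nonvanishing term proportional to the noise level. Hence, no cancellation of noise is needed, and noise, local drift, and staleness can be handled by a single estimate. We make the following contributions:

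- We prove [1, Theorem 3] with its original constants. The full-participation model, the cross terms, and the results taken from [2], [3] are not needed. The only outside result is a textbook inequality for strongly convex functions.
- We obtain a stronger bound that involves neither the initial point, nor the heterogeneity parameter, nor a factor exponential in the AoI.
- We give explicit values for the unspecified constant $J$ in [1]. Every $J>0$ is valid when the schedule is treated as given, as in the proof in [1]. For arbitrary adaptive schedules, our value depends on the number of clients and on the AoI bound. We show that neither dependence can be dropped.

Section II describes the model. Section III states and proves the theorem, and Section IV concludes. The Appendix contains the examples concerning $J$, which play no role in the proof.

*Notations:* $\|\cdot\|$ is the Euclidean norm. For a random vector $\mathbf{x}$, we write $\|\mathbf{x}\|_{\rm rms}\triangleq(\mathbb{E}\|\mathbf{x}\|^2)^{1/2}$. This is a norm, so it obeys the triangle inequality.

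## II. System Model and Assumptions

### A. System Model

*1) Learning Model:* Client $n\in\mathcal{N}=\{1,\ldots,N\}$ holds a fraction $p_n$ of the data, and $F_n$ is the average loss on its dataset. The objective $F=\sum_n p_nF_n$ has minimizer $\mathbf{w}^*$ and minimum $F^*$. Let $\Gamma\triangleq F^*-\sum_n p_n\min F_n\ge0$.

Round $t\in\mathcal{T}=\{1,\ldots,T\}$ consists of the $E$ steps in $\mathcal{K}_t\triangleq\{(t-1)E,\ldots,tE-1\}$. Starting from the global model $\mathbf{w}_{(t-1)E}$, the local models and the update of client $n$ are

$$
\mathbf{w}_k^n=\mathbf{w}_{(t-1)E}-\sum_{j\in\mathcal{K}_t,\,j<k}\eta_j\mathbf{g}_j^n\quad(k\in\mathcal{K}_t),\qquad
\mathbf{q}_t^n=\sum_{j\in\mathcal{K}_t}\eta_j\mathbf{g}_j^n. \tag{1}
$$

Here, $\eta_j$ is the learning rate, and $\mathbf{g}_j^n$ is the gradient at $\mathbf{w}_j^n$ of the loss on a fresh uniform sample from the local dataset. Thus, $\mathbb{E}[\mathbf{g}_j^n\mid\mathbf{w}_j^n]=\nabla F_n(\mathbf{w}_j^n)$. As in [1], [3], these quantities are defined for all clients, whether scheduled or not, and $\mathbf{w}_{TE}^n=\mathbf{w}_{TE}$.

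*2) Scheduling:* Before round $t$, the PS selects a nonempty set $\mathcal{M}_t\subseteq\mathcal{N}$, which may depend on the channels and on the past. After the round, it sets

$$
\mathbf{w}_{tE}=\mathbf{w}_{(t-1)E}-\frac{1}{|\mathcal{M}_t|}\sum_{n\in\mathcal{M}_t}\mathbf{q}_t^n. \tag{2}
$$

We call $S\triangleq(\mathcal{M}_1,\ldots,\mathcal{M}_T)$ the *schedule*.

*3) AoI and Diversity Cost:* Let $\mathcal{M}_0=\mathcal{N}$ and $\mathbf{q}_0^n=\mathbf{0}$. The AoI of client $n$ is $a_t^n\triangleq\min\{i\ge1\mid n\in\mathcal{M}_{t-i}\}$, and its stored update is $\hat{\mathbf{q}}_t^n\triangleq\mathbf{q}_{t-a_t^n}^n$. The diversity cost is

$$
\epsilon_t^c\triangleq\bigg\|\sum_{n\in\mathcal{N}}p_n\hat{\mathbf{q}}_t^n-\frac{1}{|\mathcal{M}_t|}\sum_{n\in\mathcal{M}_t}\hat{\mathbf{q}}_t^n\bigg\|. \tag{3}
$$

### B. Assumptions

We use the assumptions of [1], with $L,\mu,G>0$ and $\sigma\triangleq\max_n\sigma_n$. For all $n\in\mathcal{N}$ and $0\le k\le TE$:

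- **Assumption 1.** $\nabla F_n$ is $L$-Lipschitz.
- **Assumption 2.** $F_n$ is $\mu$-strongly convex. In particular, $\mu\le L$.
- **Assumption 3.** $\mathbb{E}\|\mathbf{g}_k^n-\nabla F_n(\mathbf{w}_k^n)\|^2\le\sigma_n^2$.
- **Assumption 4.** $\mathbb{E}\|\mathbf{g}_k^n\|^2\le G^2$.

Let the positive integer $\beta$ be the bound on the AoI, and let $H\triangleq(\beta+1)E$. To cover all schedules with one proof, we define

$$
\kappa\triangleq\begin{cases}1,&\text{if Assumptions 3 and 4 hold conditionally on }S,\\ \sqrt{NH},&\text{otherwise.}\end{cases} \tag{4}
$$

The first case includes every fixed schedule. It also includes every adaptive schedule when the two bounds hold almost surely.

## III. Convergence Analysis

### A. Main Result

**Theorem 1.** Suppose that Assumptions 1−4 hold. Set $\gamma=\max(8L/\mu,E)-1$ and $\eta_k=\frac{2}{\mu(\gamma+k)}$ for $k\ge0$, with $\eta_k=\eta_0$ for $k<0$. Let $C_t\triangleq\sum_{i=0}^{E-1}\eta_{(t-1)E+i}$, and suppose that

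$$
a_t^n\le\beta\quad\text{and}\quad\epsilon_t^c/C_{t-\beta}\le\epsilon,\qquad n\in\mathcal{N},\ t\in\mathcal{T}. \tag{5}
$$

Then, for all $t\in\mathcal{T}$,

$$
\|\mathbf{w}_{tE}-\mathbf{w}^*\|_{\rm rms}\le\frac1\mu\min\big\{G,\ \epsilon+\kappa(3\sigma+26LGH\eta_{tE})\big\}. \tag{6}
$$

Consequently, for every positive $J\ge(\kappa-1)G/\mu$,

$$
\mathbb{E}[F(\mathbf{w}_{tE})]-F^*<\frac{L}{\gamma+tE}\left[\frac{2(B_1+B_2)}{\mu^2}+\frac{\gamma}{2}\mathbb{E}\|\mathbf{w}_0-\mathbf{w}^*\|^2\right]+\frac{B_3L}{\mu}, \tag{7}
$$

where

$$
\begin{aligned}
B_1&\triangleq\textstyle\sum_{n}p_n^2\sigma_n^2+6L\Gamma+8(E-1)^2G^2,\\
B_2&\triangleq4(\epsilon+4\sigma)^2E^2+2^{\beta+3}(\beta+2)LGE^2\\
&\qquad\times\big(2^{\beta+3}(\beta+2)LGE^2+4(\epsilon+4\sigma)E+2(G/\mu+J)\big),\\
B_3&\triangleq4(G/\mu+J)(\epsilon+4\sigma)E.
\end{aligned}
$$

Inequality (7) is [1, Theorem 3], where $J$ is only said to be a positive constant. When $\kappa=1$, it holds for every $J>0$. In both cases of (4), our threshold for $J$ is independent of $\epsilon$, $\sigma$, and $T$. We prove the theorem after one lemma.

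### B. Gradient Error

We fill in the steps between consecutive global models by averaging over the scheduled clients. For $k\in\mathcal{K}_t$, define $\mathbf{w}_{k+1}$ and the error $\mathbf{e}_k$ by

$$
\mathbf{w}_{k+1}=\mathbf{w}_k-\frac{\eta_k}{|\mathcal{M}_t|}\sum_{n\in\mathcal{M}_t}\mathbf{g}_k^n=\mathbf{w}_k-\eta_k\big(\nabla F(\mathbf{w}_k)+\mathbf{e}_k\big). \tag{8}
$$

This sequence agrees with (2) at the multiples of $E$.

**Lemma 1.** Under the hypotheses of Theorem 1, for $2H\le k<TE$,

$$
\|\mathbf{e}_k\|_{\rm rms}\le\epsilon+\kappa(3\sigma+13LGH\eta_k). \tag{9}
$$

*Proof:* Let $k\in\mathcal{K}_t$ and $m\triangleq tE-H$. Rounds $t-\beta,\ldots,t$ occupy the window $\mathcal{W}\triangleq\{m,\ldots,tE-1\}$ of $H$ steps. Since $m>k-H\ge k/2$, all learning rates in this window are at most $2\eta_k$.

We condition on $S$, which fixes all scheduled sets and ages, and use the norm $\|\mathbf{x}\|_S\triangleq(\mathbb{E}[\|\mathbf{x}\|^2\mid S])^{1/2}$. Let $\hat\sigma$ and $\hat G$ be the maxima of $\|\mathbf{g}_j^n-\nabla F_n(\mathbf{w}_j^n)\|_S$ and $\|\mathbf{g}_j^n\|_S$, respectively, over $(n,j)\in\mathcal{N}\times\mathcal{W}$. Then

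$$
\|\hat\sigma\|_{\rm rms}\le\kappa\sigma,\qquad\|\hat G\|_{\rm rms}\le\kappa G. \tag{10}
$$

This is immediate in the first case of (4). In the second case, we bound a maximum of $NH$ squares by their sum.

By (1) and (8), $\mathbf{w}_k$ and every $\mathbf{w}_j^n$ with $j\in\mathcal{W}$ are reached from $\mathbf{w}_m$ in at most $H$ steps, each of conditional norm at most $2\eta_k\hat G$. Hence, $\|\mathbf{w}_j^n-\mathbf{w}_k\|_S\le4\hat GH\eta_k$. With $\rho\triangleq L\hat GH\eta_k$, Assumption 1 gives

$$
\|\mathbf{g}_j^n-\nabla F_n(\mathbf{w}_k)\|_S\le\hat\sigma+4\rho,\qquad n\in\mathcal{N},\ j\in\mathcal{W}. \tag{11}
$$

Now let $\mathbf{y}^n\triangleq\hat{\mathbf{q}}_t^n/C_{t-\beta}$. By (1), this is a convex combination of the vectors $\mathbf{g}_j^n$, $j\in\mathcal{W}$, multiplied by $\theta_n\triangleq C_{t-a_t^n}/C_{t-\beta}$. Since $E\eta_k\le C_{t-a_t^n}\le C_{t-\beta}\le E\eta_m$, we have

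$$
0\le1-\theta_n\le1-\frac{\eta_k}{\eta_m}=\frac{\mu(k-m)\eta_k}{2}\le\frac{LH\eta_k}{2}.
$$

The convex combination satisfies the bound in (11) and has conditional norm at most $\hat G$. Multiplying it by $\theta_n$ thus moves it by at most $\rho/2$, and

$$
\|\mathbf{y}^n-\nabla F_n(\mathbf{w}_k)\|_S\le\hat\sigma+\tfrac92\rho. \tag{12}
$$

Finally, we write

$$
\mathbf{e}_k=\sum_{n\in\mathcal{M}_t}\frac{\mathbf{g}_k^n-\mathbf{y}^n}{|\mathcal{M}_t|}
+\bigg[\sum_{n\in\mathcal{M}_t}\frac{\mathbf{y}^n}{|\mathcal{M}_t|}-\sum_{n\in\mathcal{N}}p_n\mathbf{y}^n\bigg]
+\sum_{n\in\mathcal{N}}p_n\big(\mathbf{y}^n-\nabla F_n(\mathbf{w}_k)\big).
$$

By (11), (12), and (5), the three terms have conditional norms at most $2\hat\sigma+\frac{17}{2}\rho$, $\epsilon$, and $\hat\sigma+\frac92\rho$. Hence, $\|\mathbf{e}_k\|_S\le\epsilon+3\hat\sigma+13L\hat GH\eta_k$. Taking $\|\cdot\|_{\rm rms}$ and using (10) gives (9). ∎

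### C. Proof of Theorem 1

We use the following textbook inequality [11, Theorem 2.1.12]. If $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then $\mathbf{d}=\mathbf{w}-\mathbf{w}^*$ and $\mathbf{v}=\nabla F(\mathbf{w})$ satisfy $(\mu+L)\mathbf{v}^{\rm T}\mathbf{d}\ge\mu L\|\mathbf{d}\|^2+\|\mathbf{v}\|^2$. Strong convexity also gives $\|\mathbf{v}\|\ge\mu\|\mathbf{d}\|$. For $0<\eta\le1/L$, the usual contraction follows:

$$
\|\mathbf{d}-\eta\mathbf{v}\|^2\le\Big(1-\frac{2\eta\mu L}{\mu+L}\Big)\|\mathbf{d}\|^2-\eta\Big(\frac{2}{\mu+L}-\eta\Big)\|\mathbf{v}\|^2\le(1-\mu\eta)^2\|\mathbf{d}\|^2. \tag{13}
$$

It applies to every $\eta_k$, because $\mu\gamma\ge7L$.

Let $r_k\triangleq\|\mathbf{w}_k-\mathbf{w}^*\|_{\rm rms}$. All local models equal $\mathbf{w}_{tE}$ at step $tE$. Thus, Jensen's inequality and Assumption 4 give

$$
\mu r_{tE}\le\|\nabla F(\mathbf{w}_{tE})\|_{\rm rms}\le\sum_np_n\|\mathbf{g}_{tE}^n\|_{\rm rms}\le G. \tag{14}
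$$

This is the first bound in (6). With $A\triangleq\epsilon+3\kappa\sigma$ and $D\triangleq26\kappa LGH$, the second is the case $k=tE$ of

$$
\mu r_k\le A+D\eta_k. \tag{15}
$$

*1) Early Rounds:* Let $k\le2H$. Since $H\ge2E\ge2$, we have $\gamma+k\le8L/\mu+3H\le7HL/\mu$, and so $D\eta_k\ge G$. Therefore, (14) implies (15) at all multiples of $E$ up to $\min(2H,TE)$. Note that $2H$ is itself a multiple of $E$.

*2) Induction:* Suppose that (15) holds for some $k$ with $2H\le k<TE$. By (8) and (13), $r_{k+1}\le(1-\mu\eta_k)r_k+\eta_k\|\mathbf{e}_k\|_{\rm rms}$. Lemma 1 then gives

$$
\mu r_{k+1}\le(1-\mu\eta_k)(A+D\eta_k)+\mu\eta_k\Big(A+\frac{D\eta_k}{2}\Big)=A+D\eta_k\Big(1-\frac{1}{\gamma+k}\Big)\le A+D\eta_{k+1}.
$$

This proves (6).

*3) Optimality Gap:* Let $R\triangleq G/\mu+J\ge\kappa G/\mu$. We use smoothness and multiply the two bounds in (6) to obtain

$$
\mathbb{E}[F(\mathbf{w}_{tE})]-F^*\le\frac L2r_{tE}^2\le\frac{L}{\mu}\Big(\frac{R(\epsilon+3\sigma)}{2}+13RLGH\eta_{tE}\Big)<\frac L\mu\big(B_3+B_2\eta_{tE}\big).
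$$

The last inequality holds because $B_3\ge R(\epsilon+3\sigma)/2$ and $B_2\ge2^{\beta+4}(\beta+2)LGE^2R>13RLGH$. The final expression is the right-hand side of (7) without the nonnegative terms containing $B_1$ and $\mathbf{w}_0$. This proves (7). ∎

## IV. Conclusion

In this paper, we derived the convergence theorem of [1] by viewing diversity-based FL as gradient descent with errors. The key estimate (11) places all recent stochastic gradients of a client, fresh or stored, close to its gradient at the current average model. The contraction of gradient descent then gives (6), which implies the original bound. We have not optimized the numerical constants or the factor $\sqrt{NH}$ for general adaptive schedules.

## Appendix

A scheduler that sees the stored updates can exploit their noise. In this Appendix, we show that the second case of (4) therefore cannot be replaced by a function of only one of $N$ and $\beta$. The examples concern the hypotheses of Theorem 1, and make no claim about the particular scheduler designed in [1].

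**Proposition 1.** For every $J>0$, there are two systems, one with $\beta=2$ and one with $N=2$, that satisfy Assumptions 1−4 and (5) but violate (7) for all large $t$. In both, $L=\mu=E=1$, $G=2$, and all iterates and minimizers lie in $[-1,1]$.

*Proof:* Choose $\delta\le1/4$ such that $1/\delta$ is an integer and $20(2+J)\sqrt\delta<1/32$. Set $\epsilon=\sigma_n=\sqrt\delta$. The right-hand side of (7) then tends to $B_3<1/32$.

We use the scalar loss $(w-x)^2/2$, the initial point $w_0=0$, and datasets of equal size in $[-1,1]$. Then $F(w)-F^*=(w-w^*)^2/2$, and scheduling all clients has zero diversity cost. Let $\bar x_t$ be the mean of the samples drawn by the scheduled clients in round $t$. Since $\eta_k=2/(k+7)$, we have

$$
w_t=\frac{2\sum_{s=1}^t(s+5)\bar x_s}{(t+5)(t+6)}\in[-1,1].
$$

If $\mathbb{E}[\bar x_t]$ is eventually periodic with average $c$ over a period, then $\mathbb{E}[w_t]\to c$. By Jensen's inequality, it suffices to arrange $|c-w^*|\ge1/4$. Let $\mathcal{X}$ be a dataset in which a fraction $\delta$ of the samples equal $0$ and the rest equal $1$. Its variance is at most $\delta$.

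*1) The Case $\beta=2$:* Half of the clients hold $\mathcal{X}$ and half hold $-\mathcal{X}$, so $w^*=0$. All clients are scheduled in odd rounds. In an even round $t$, consider the event that $|\bar x_{t-1}|\le\epsilon$ and some client holding $\mathcal{X}$ drew $0$ in round $t-1$. On this event, the first such client is scheduled alone, at diversity cost $\eta_{t-2}|\bar x_{t-1}|\le\epsilon C_{t-2}$. Otherwise, all clients are scheduled. Thus, (5) holds.

The probability $P$ of the event is the same for all even $t$, and it tends to one as $N\to\infty$ by the law of large numbers. Hence, $c=P(1-\delta)/2\ge1/4$ for large $N$.

*2) The Case $N=2$:* Client 1 holds $\mathcal{X}$ and client 2 holds only zeros, so $w^*=(1-\delta)/2$. Let $\beta=\delta^{-2}$. Both clients are scheduled up to some round $t_0$, after which the rounds are divided into blocks of length $\beta$. In each block, both clients are scheduled until client 1 draws $0$, and client 2 is then scheduled alone for the rest of the block. All ages are at most $\beta$.

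When client 2 is alone in round $t$, the diversity cost is $|\eta_iw_i-\eta_{t-2}w_{t-2}|/2$ for some $i$ with $t-\beta-1\le i\le t-2$. Since $|w_{k+1}-w_k|\le2\eta_k$, this cost is $\mathcal{O}(t^{-2})$ for fixed $\beta$, uniformly over the samples. As $C_{t-\beta}\ge2/(t+7)$, condition (5) holds when $t_0$ is large.

In each block, client 1 participates in at most $1/\delta$ rounds in expectation. We have $\bar x_t\le1/2$ in these rounds and $\bar x_t=0$ in the others. Hence, $c\le1/(2\delta\beta)=\delta/2$ and $w^*-c\ge1/2-\delta\ge1/4$. ∎
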